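# THE GRADIENT COST OF TASK-VECTOR TRANSFER ON CONVEX LOSSES: ONE-HESSIAN ALGORITHMS AND LOWER BOUNDS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A task vector, corrected by one Hessian, approximates proximal fine-tuning on a nearby base model. On a distant base model, some gradient steps remain necessary. We study how many, for convex losses with a $\rho$-Lipschitz Hessian. Let $\alpha$ be the regularization coefficient, let $R$ bound the distance between the base models, and put $\nu=\rho R/\alpha$. For $\nu\ge1$, the usual analysis of approximate Hessians reaches optimality gap $\varepsilon\alpha R^2$ with $O(\sqrt\nu\log(1/\varepsilon))$ gradients. We show that this square root is not optimal. For $\varepsilon$ between $\nu^{-1/6}$ and a small constant, the optimal number is $\nu^{1/3}\varepsilon^{-1/2}$, up to a factor $O(\log\log\nu)$. For large $\nu$ and $\varepsilon\le\nu^{-4}$, it is $\Theta(\nu^{11/24}\log(1/\varepsilon))$. The upper bounds use the exact Hessian at the fine-tuned source model and are independent of the dimension and the condition number. The lower bounds hold in sufficiently large dimension $d$, even for randomized methods given $2^{\eta d}$ arbitrary precomputed bits about the loss, where $\eta>0$ depends on $\nu$ and $\varepsilon$. As a by-product, a convex function with Lipschitz Hessian and bounded sublevel sets can be minimized to error $\epsilon$ with $O(\log\log(1/\epsilon))$ Hessians and $O(\epsilon^{-1/3}\log\log(1/\epsilon))$ gradients.

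## 1 INTRODUCTION

When a base model is replaced, one would like to keep the fine-tuning already done on it. Suppose that an anchor model $\theta_1$ was fine-tuned to $\theta_1^\star$. The simplest rule adds the task vector $\theta_1^\star-\theta_1$ to the new model $\theta_2$ (Ilharco et al., 2023; Cao et al., 2025).

Anonymous (2026) analyze this rule for proximal fine-tuning and introduce CurvTV, which corrects it with the Hessian $H_1^\star$ of the loss at $\theta_1^\star$. When the Hessian is Lipschitz, they bound the optimality gap by $O(\|\theta_2-\theta_1\|^4)$. For convex losses, this bound is informative when the **nonlocality** $\nu=\rho R/\alpha$ is small. When $\nu$ is large, the natural recourse is to evaluate further gradients. This raises our first question:

*How much fine-tuning is left after curvature compensation?*

In the relevant region, $H_1^\star$ is within $O(\rho R)$ of the true Hessian. For a matrix known only to be this accurate, $\sqrt\nu\log(1/\varepsilon)$ gradients is the standard rate (Arjevani & Shamir, 2015; Kovalev et al., 2022). However, convexity ties together the Hessians at two fine-tuned models more tightly than Lipschitz continuity does (Section 3). We use this to lower the exponent $1/2$ to $1/3$ at moderate accuracy and to $11/24$ at high accuracy (Section 4).

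A Hessian is only one object that could accompany a task vector. One could also store higher derivatives, a small dataset, task vectors for many other anchors, or a network that predicts updates. This raises a second question:

*Would a richer patch leave less work?*

In the worst case, in high dimension, and in the regimes below, essentially not, unless its size is exponential in the dimension (Section 5). For convex losses with Lipschitz Hessian, our contributions are as follows.

- We prove a comparison inequality for Hessians along a segment (Theorem 3.1).
- We give transfer algorithms that use one exact Hessian and attain the upper bounds in Table 1 (Theorem 4.1).
- We prove the lower bounds in Table 1 against randomized methods with exponentially large patches (Theorem 5.1).
- For functions with bounded sublevel sets, we nearly match the rate of accelerated cubic Newton with doubly logarithmically many Hessians (Corollary 4.2).

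Table 1: Bounds for reaching gap $\varepsilon\alpha R^2$ with $T$ gradients. Here $c$ and $\nu_0$ are absolute constants. The lower bounds require sufficiently large dimension.

| Regime | Upper bound | Lower bound |
|---|---|---|
| $\nu\le1/2$ | $\varepsilon\le(2\nu)^{2T+2}$ | $\varepsilon\ge(c\nu)^{2T+2}$ |
| $\nu^{-1/6}\le\varepsilon\le c$ | $T=O(\nu^{1/3}\varepsilon^{-1/2}\log\log\nu)$ | $T=\Omega(\nu^{1/3}\varepsilon^{-1/2})$ |
| $\nu\ge\nu_0,\ \varepsilon\le\nu^{-4}$ | $T=O(\nu^{11/24}\log(1/\varepsilon))$ | $T=\Omega(\nu^{11/24}\log(1/\varepsilon))$ |

For $\nu^{-4}<\varepsilon<\nu^{-1/6}$, our bounds leave a gap of a factor $O(\nu^{1/24}\log\nu)$.

## 2 PRELIMINARIES

Fine-tuning $\theta_i\in\mathbb R^d$ on a loss $\ell$ means computing the minimizer $\theta_i^\star$ of
$$\mathcal L_i(\theta)=\ell(\theta)+\tfrac\alpha2\|\theta-\theta_i\|^2 .$$

**Assumption 2.1.** The loss $\ell:\mathbb R^d\to\mathbb R$ is convex and twice differentiable, and its Hessian is $\rho$-Lipschitz in operator norm.

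No upper bound on the Hessian is assumed.

**Definition 2.2.** An *$(S,T)$-scheme* knows $\alpha,\rho,R$ and has two stages, which may share random bits.

1. With full knowledge of $\ell$ and $\theta_1$, it writes a *patch*. The patch contains $\theta_1$, $\theta_1^\star$ and $H_1^\star=\nabla^2\ell(\theta_1^\star)$ exactly, together with $S$ arbitrary bits.
2. Given the patch and a target $\theta_2$ with $\|\theta_2-\theta_1\|\le R$, it queries $(\ell,\nabla\ell)$ at no more than $T$ adaptively chosen points and returns $\hat\theta$.

The scheme has *accuracy $\varepsilon$* if, for every loss satisfying Assumption 2.1 and all such $\theta_1,\theta_2$,
$$\Pr\big[\mathcal L_2(\hat\theta)-\mathcal L_2(\theta_2^\star)\le\varepsilon\alpha R^2\big]\ge\tfrac12 .$$

**Normalization.** Write $\theta=\theta_1^\star+Rx$ and $u=(\theta_2-\theta_1)/R$, and set
$$\phi(x)=\frac{\ell(\theta_1^\star+Rx)-\ell(\theta_1^\star)-R\langle\nabla\ell(\theta_1^\star),x\rangle}{\alpha R^2},\qquad F(x)=\phi(x)+\tfrac12\|x-u\|^2 .$$
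Because $\nabla\ell(\theta_1^\star)=\alpha(\theta_1-\theta_1^\star)$, the optimality gap of $\mathcal L_2$ is $\alpha R^2f(x)$, where $f=F-\min F$. One query to $\nabla\ell$ gives one value of $\nabla f$.

The function $\phi$ is convex and nonnegative, vanishes at $0$, and has a $\nu$-Lipschitz Hessian. Thus the problem depends on $\alpha,\rho,R$ only through $\nu$. Put $H=\nabla^2\phi(0)=H_1^\star/\alpha$, and let $x^\star$ minimize $f$. Since $F\ge0$, $F(0)\le1/2$ and $F$ is 1-strongly convex,
$$\|x^\star\|\le1,\qquad f(0)\le\tfrac12,\qquad \phi\le f+\tfrac12,\qquad f(x)\ge\tfrac12\|x-x^\star\|^2. \tag{1}$$
In these coordinates, vanilla transfer returns $u$ and CurvTV returns $(I+H)^{-1}u$.

Throughout, $c$ and $C$ are positive absolute constants that may change between occurrences. We write $\|x\|_M^2=x^\top Mx$ and $\Lambda(\nu)=\log\log(\nu+e^e)$.

## 3 A COMPARISON PRINCIPLE FOR CURVATURE

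Section 3.1 compares Hessians along a segment. Section 3.2 applies the comparison to the segment joining two fine-tuned models. Proofs are in Appendix B.

### 3.1 Curvature Along a Nearly Flat Segment

**Theorem 3.1.** *Let $g$ be convex with a $\nu$-Lipschitz Hessian. Let $x=(1-t)a+tb$ with $0<t\le1$, and let $J=(1-t)g(a)+tg(b)-g(x)$. Then*
$$t\,\nabla^2g(x)\preceq\nabla^2g(b)+3\,(\nu^2J/t)^{1/3}I .$$

The length of the segment does not appear. Only its Jensen gap $J$ matters, and that single number controls the curvature in every direction.

### 3.2 The Anchor Hessian as a Preconditioner

**Theorem 3.2.** *In the setting of Section 2, let $\nu\ge1$ and $M=H+\nu^{5/6}I$. Whenever $f(x)\le20\nu^{-1/6}$,*
$$c\,\nu^{-5/6}M\preceq\nabla^2f(x)\preceq C\,\nu^{1/12}M .$$

The relative condition number is therefore $O(\nu^{11/12})$, whereas the Lipschitz bound gives only $O(\nu)$. Its square root is the source of the exponent $11/24$.

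## 4 TRANSFER WITH ONE HESSIAN

### 4.1 The Algorithm

For $\nu\le1/2$, we use the classical chord iteration
$$x_0=0,\qquad x_{i+1}=x_i-(I+H)^{-1}\nabla f(x_i). \tag{2}$$
Its first step needs no query, since $\nabla f(0)=-u$, and it produces CurvTV.

For $\nu\ge1$, we start at $0$ and repeatedly halve an upper bound $\Delta$ on the current value of $f$, beginning with $\Delta=1$.

**Phase I ($\Delta>\nu^{-1/6}$).** Theorem 3.1 bounds the curvature at a point provided that a point slightly farther from the origin has a moderate value. To enforce this, we minimize a weighted sum along a ray:
$$G(x)=\sum_{j=0}^m w_jf(s_jx),\qquad s_j=1-2^{-j-3}\Delta,\qquad w_j=2^{1-2^j}. \tag{3}$$
Here $m=O(\Lambda(\nu))$ is the least index with $w_m\le1/\nu$. Each term controls the curvature of the preceding one, and the last term has negligible weight. We run accelerated gradient descent on $G$ in the metric $\nabla^2f(0)+\nu^{2/3}I$ and multiply the result by $s_0$.

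**Phase II ($\Delta\le\nu^{-1/6}$).** We run accelerated gradient descent on $f$ in the metric $H+\nu^{5/6}I$.

The accelerated iteration is specified in Appendix C.1. It uses no function values.

### 4.2 Theoretical Guarantees

**Theorem 4.1 (Upper bounds).** *Under Assumption 2.1, in every dimension, there is a deterministic $(0,T)$-scheme of accuracy $\varepsilon$ in each of the following cases.*

- *(a) $\nu\le1/2$ and $\varepsilon=(2\nu)^{2T+2}$.*
- *(b) $\nu\ge1$, $\nu^{-1/6}\le\varepsilon\le1$, and $T=O(\nu^{1/3}\varepsilon^{-1/2}\Lambda(\nu))$.*
- *(c) $\nu\ge1$, $0<\varepsilon\le1/2$, and $T=O(\nu^{11/24}\log(1/\varepsilon))$.*

Phase I also works without strong convexity. Moving the anchor a few times gives a result for general convex minimization.

**Corollary 4.2 (Few Hessians).** *Let $F:\mathbb R^d\to\mathbb R$ be convex with a $\rho$-Lipschitz Hessian. Suppose we are given $\rho,\Delta_0,D>0$ and a point of $\{F\le\min F+\Delta_0\}$, and that this set has diameter at most $D$. Let $\bar\nu=\rho D^3/\epsilon\ge1$. Then an $\epsilon$-minimizer can be found with $O(\Lambda(\bar\nu))$ Hessians and $O(\bar\nu^{1/3}\Lambda(\bar\nu))$ gradients.*

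By comparison, accelerated cubic Newton takes $O(\bar\nu^{1/3})$ steps and evaluates a Hessian at each one (Nesterov, 2008). Both results above are proved in Appendix C.

## 5 LOWER BOUNDS FOR ARBITRARY PATCHES

**Theorem 5.1 (Lower bounds).** *There are absolute constants $c,\nu_0>0$ with the following property. Let $\nu,\varepsilon>0$ and the integer $T\ge0$ satisfy one of these conditions:*

- *(a) $\nu\le1/2$ and $\varepsilon\le(c\nu)^{2T+2}$;*
- *(b) $\nu^{-1/6}\le\varepsilon\le c$ and $T\le c\,\nu^{1/3}\varepsilon^{-1/2}$;*
- *(c) $\nu\ge\nu_0$, $\varepsilon\le\nu^{-4}$ and $T\le c\,\nu^{11/24}\log(1/\varepsilon)$.*

*Then there are $\eta>0$ and $d_0$, depending only on $\nu$ and $\varepsilon$, such that no $(S,T)$-scheme has accuracy $\varepsilon$ when $d\ge d_0$ and $S\le2^{\eta d}$.*

The proof, in Appendix D, hides a random linear system at the target solution while keeping the anchor Hessian fixed. Its building block is the convex function $h\|w\|^2/(1-y)$. Before its third derivatives reach order $\nu$, its curvature in $w$ can grow from order $h$ to order $\sqrt{\nu h}$.

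For case (c), the curvature at the anchor is $\nu^{5/6}$. One block raises part of it to order $\nu^{11/12}$, and a reflected block removes the rest. We then place exponentially many independent copies in nearly orthogonal subspaces. The patch is written before the target is known, so it cannot help with most copies.

## 6 CONCLUSION

For convex losses with Lipschitz Hessian, the Hessian used by CurvTV remains useful far outside the local regime. With suitable damping, it leaves about $\nu^{1/3}$ gradients for constant relative accuracy and $\nu^{11/24}$ gradients per digit at high accuracy. In high dimension, no patch of subexponential size improves either exponent in the worst case.

## A ADDITIONAL DISCUSSIONS

### A.1 Related Works

**Task-vector transfer.** The proximal formulation, CurvTV and its quartic upper bound are due to Anonymous (2026). The case $T=0$ of Theorem 4.1(a) restates that bound for convex losses. Rinaldi et al. (2025) use a few target gradients to improve transfer. David et al. (2026) measure the number of bits an adapter needs for a fixed base model.

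**Approximate and reused Hessians.** Square-root dependence on the Hessian error appears in optimization under similarity (Arjevani & Shamir, 2015; Kovalev et al., 2022) and with inexact second-order oracles (Agafonov et al., 2024). Our improvement uses the extra fact that the given matrix is an exact Hessian at another proximal point of the same loss. Lazy Newton methods refresh the Hessian periodically (Doikov et al., 2023; Chen et al., 2025). With a Hessian at every step, the optimal exponent for convex minimization is $2/7$ (Monteiro & Svaiter, 2013; Arjevani et al., 2019). Corollary 4.2 uses more gradients than those optimal methods and far fewer Hessians.

**Proof techniques.** The case $J=0$ of Theorem 3.1 is familiar from the theory of convex envelopes (Alvarez et al., 1997). Lemma C.1 adapts Nesterov's standard analysis to smoothness on a sublevel set, as in Li et al. (2023). Lemma D.2 is a version of known matrix-vector lower bounds (Simchowitz et al., 2018; Braverman et al., 2020; Dereziński et al., 2026; Shamir, 2026), proved here in the form we need. Removing advice by running many instances is a standard device (Yao, 1990; Chung et al., 2020).

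### A.2 Limitations

We assume global convexity, an exact anchor Hessian and exact gradients. The results therefore do not cover general neural-network losses or K-FAC approximations. We count queries and do not charge for linear algebra with $H_1^\star$. The lower bounds are worst-case, and we do not quantify $\eta$ or $d_0$. The factor $\log\log\nu$ and the range $\nu^{-4}<\varepsilon<\nu^{-1/6}$ remain open.

## B FURTHER DETAILS ON SECTION 3

### B.1 Proof of Theorem 3.1

Fix a unit vector $e$ and $s>0$. Since $x\pm tse=(1-t)a+t(b\pm se)$, convexity gives
$$g(x+tse)+g(x-tse)-2g(x)\le2J+t\,[g(b+se)+g(b-se)-2g(b)].$$
Taylor's theorem on both sides yields
$$t^2s^2\,e^\top\nabla^2g(x)e-\tfrac\nu3t^3s^3\le2J+ts^2\,e^\top\nabla^2g(b)e+\tfrac\nu3ts^3 .$$
Dividing by $ts^2$,
$$t\,e^\top\nabla^2g(x)e\le e^\top\nabla^2g(b)e+\frac{2J}{ts^2}+\frac23\nu s .$$
Take $s=(J/(t\nu))^{1/3}$, or let $s\to0$ if $J=0$. ∎

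### B.2 Proof of Theorem 3.2

By (1), $\|x\|\le8$ and $\phi(x)\le21$.

For the upper bound, apply Theorem 3.1 to $f$ with $a=x$, $b=0$ and $t=\nu^{-1/12}$. The Jensen gap is at most $f(x)+t\le21t$. Hence
$$\nabla^2f(x)\preceq\nabla^2f((1-t)x)+8\nu tI\preceq\nu^{1/12}(I+H+C\nu^{2/3}I)+8\nu^{11/12}I\preceq C\nu^{1/12}M .$$

For the lower bound, apply it to $\phi$ with $a=0$, $b=x$ and $t=\nu^{-1/6}$. Since $\phi\ge0=\phi(0)$, the Jensen gap is at most $t\phi(x)\le21t$. Hence
$$H\preceq\nabla^2\phi(tx)+8\nu tI\preceq\nu^{1/6}\nabla^2\phi(x)+C\nu^{5/6}I .$$
It follows that $M\preceq C\nu^{5/6}(I+\nabla^2\phi(x))=C\nu^{5/6}\nabla^2f(x)$. ∎

## C FURTHER DETAILS ON SECTION 4

### C.1 Acceleration on a Sublevel Set

**Lemma C.1.** *Let $G$ be convex and $C^2$ with a minimizer $x_G$, and let $M\succ0$ and $\Delta,D>0$. Suppose that $\nabla^2G\preceq M$ on $\Omega=\{G\le\min G+20\Delta\}$. Given $x_0$ with $G(x_0)\le\min G+\Delta$ and $\|x_0-x_G\|_M\le D$, one can use $k$ gradients to find $x_k$ with*
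$$G(x_k)-\min G\le\frac{3D\sqrt\Delta}{2k}.$$

*Proof.* By a change of variables and a shift, assume $M=I$ and $\min G=0$.

Let $y\in\Omega$. Along $y-s\nabla G(y)$, the derivative of $G$ in $s$ is at most $-(1-s)\|\nabla G(y)\|^2$ as long as the path stays in $\Omega$. The path therefore cannot leave $\Omega$ for $s\le1$, and
$$G(y-s\nabla G(y))\le G(y)-\tfrac s2\|\nabla G(y)\|^2\qquad(0\le s\le1). \tag{4}$$
In particular $\|\nabla G\|^2\le2G$ on $\Omega$, so $\sqrt G$ is $2^{-1/2}$-Lipschitz there.

Set $a=D/\sqrt\Delta$, $A_i=a^2+ia$ and $v_0=x_0$. Iterate
$$y_i=\frac{A_ix_i+av_i}{A_{i+1}},\qquad v_{i+1}=v_i-a\nabla G(y_i),\qquad x_{i+1}=\frac{A_ix_i+av_{i+1}}{A_{i+1}} .$$
We show by induction that $\mathcal E_i=A_iG(x_i)+\frac12\|v_i-x_G\|^2$ is at most $\frac32D^2$. This holds for $i=0$.

Suppose that it holds through step $i$. Then $G(x_i)\le\frac32\Delta$. The points $v_0,\dots,v_i$ and their convex combination $x_i$ lie within $\sqrt3D$ of $x_G$, so $\|y_i-x_i\|\le2\sqrt{3\Delta}$. Since $(\sqrt{3/2}+\sqrt6)^2<20$, the Lipschitz bound on $\sqrt G$ keeps the segment $[x_i,y_i]$ in $\Omega$.

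Write $g=\nabla G(y_i)$, so that $x_{i+1}=y_i-(a^2/A_{i+1})g$. By (4) and convexity,
$$A_{i+1}G(x_{i+1})\le A_{i+1}G(y_i)-\tfrac{a^2}2\|g\|^2\le A_iG(x_i)+a\langle g,v_i-x_G\rangle-\tfrac{a^2}2\|g\|^2 .$$
This says that $\mathcal E_{i+1}\le\mathcal E_i$. The conclusion follows from $A_k\ge ka$. ∎

### C.2 One Halving Step

**Lemma C.2.** *Let $\nu\ge1$. Let $f$ be any convex function with a $\nu$-Lipschitz Hessian such that $\min f=0$, $f(0)\le1$, and $\|x\|\le3$ on $\{f\le1\}$. Put $P=\nabla^2f(0)+\nu^{2/3}I$.*

- *(i) On $\{f\le1\}$ we have $\|x\|_P\le C\nu^{1/3}$.*
- *(ii) Let $0<\Delta\le1$, and let $E$ bound the $P$-diameter of $\{f\le\Delta\}$. Given $P$ and a point $x_0$ of this set, $O((\nu^{1/3}+E/\Delta)\Lambda(\nu))$ gradients suffice to find a point with $f\le\Delta/2$.*

*Proof.* (i) On the segment $[0,x]$ we have $0\le f\le1$. With $s=\frac12\nu^{-1/3}$,
$$2\ge f(2sx)-2f(sx)+f(0)\ge s^2\big(x^\top\nabla^2f(0)x-54\nu s\big).$$
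Thus $x^\top\nabla^2f(0)x\le C\nu^{2/3}$, which proves (i).

(ii) Define $G$ by (3). Convexity gives $f(sx)\le f(x)+1-s$ for $s\in[0,1]$. Since $w_0=1$ and $\sum_jw_j<2$,
$$f(s_0x)\le G(x)\le2f(x)+\Delta/4. \tag{5}$$
In particular $G(x_0)\le3\Delta$ and $0\le\min G\le\Delta/4$.

We next bound $\nabla^2G(x)$ when $G(x)\le61\Delta$. For $j<m$, write $s_jx=(1-t_j)s_{j+1}x$, where $t_j\ge2^{-j-4}\Delta$. Apply Theorem 3.1 with $a=s_{j+1}x$ and $b=0$. The Jensen gap is at most $f(s_{j+1}x)+t_j\le61\Delta/w_{j+1}+t_j$. Therefore
$$w_j\nabla^2f(s_jx)\preceq C\,2^{4j/3}\,w_jw_{j+1}^{-1/3}\,\frac P\Delta .$$
These coefficients are summable, because $w_jw_{j+1}^{-1/3}=2^{(2-2^j)/3}$.

For the last term, $f(s_0x)\le61$ and convexity imply $\|x\|\le C$. Since $w_m\le1/\nu$, the Lipschitz bound gives $w_m\nabla^2f(s_mx)\preceq CP$. Altogether, $\nabla^2G(x)\preceq CP/\Delta$.

Let $x_G$ minimize $G$. By (5), $f(s_0x_G)\le\Delta$, so (i) gives
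$$\|x_0-x_G\|_P\le E+\frac{1-s_0}{s_0}\|s_0x_G\|_P\le E+C\Delta\nu^{1/3}.$$
Apply Lemma C.1 with $M=CP/\Delta$ and with $3\Delta$ in place of $\Delta$. After $k$ steps, the error in $G$ is at most $C(E+\Delta\nu^{1/3})/k$. For some $k=O(\nu^{1/3}+E/\Delta)$ this is at most $\Delta/4$, and then $f(s_0x_k)\le G(x_k)\le\Delta/2$. Each step uses $m+1$ gradients of $f$. ∎

### C.3 Proof of Theorem 4.1

**(a)** Put $B=I+H$. Let $\bar H_i$ be the average of $\nabla^2\phi$ over $[x^\star,x_i]$. Iteration (2) satisfies
$$B(x_{i+1}-x^\star)=(H-\bar H_i)(x_i-x^\star).$$
If $\|x_i-x^\star\|\le1$, then $\|H-\bar H_i\|\le2\nu$, and so $\|x_{i+1}-x^\star\|_B\le2\nu\|x_i-x^\star\|$. By induction, $\|x_{T+1}-x^\star\|_B\le(2\nu)^{T+1}$. On the ball of radius 2 we have $\nabla^2f\preceq2B$, so $f(x_{T+1})\le(2\nu)^{2T+2}$.

**(b)** By (1), Lemma C.2 applies. If $f(x)\le1$, then with $s=\nu^{-1/2}$,
$$\tfrac32s\ge s\phi(x)\ge\phi(sx)\ge\tfrac12s^2\,x^\top Hx-\tfrac92\nu s^3 .$$
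Hence $x^\top Hx\le12\sqrt\nu$. The Euclidean diameter of $\{f\le\Delta\}$ is at most $\sqrt{8\Delta}$. For $\Delta\ge\nu^{-1/6}$, we may therefore take
$$E^2=C(\sqrt\nu+\nu^{2/3}\Delta)\le C\nu^{2/3}\Delta .$$
One halving costs $O(\nu^{1/3}\Delta^{-1/2}\Lambda(\nu))$ gradients. Summing over dyadic $\Delta>\varepsilon$ proves (b).

**(c)** Phase I costs $O(\nu^{5/12}\Lambda(\nu))=O(\nu^{11/24})$. Now suppose that $f(x_0)\le\Delta\le\nu^{-1/6}$. The lower bound of Theorem 3.2 holds on $[x^\star,x_0]$ and gives $\|x_0-x^\star\|_M^2\le C\nu^{5/6}\Delta$. Apply Lemma C.1 with the matrix $C\nu^{1/12}M$ and with $D^2=C\nu^{11/12}\Delta$. Each halving then costs $O(\nu^{11/24})$ gradients. ∎

### C.4 Proof of Corollary 4.2

One cubic Newton step from the given point $x_0$ reaches a value at most $\min_x\{F(x)+\frac\rho3\|x-x_0\|^3\}$ (Nesterov & Polyak, 2006). We may therefore start with gap at most $\min\{\Delta_0,\rho D^3\}$.

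Suppose that the current point $z$ has gap at most $L\epsilon\le\min\{\Delta_0,\rho D^3\}$, where $L>1$. Evaluate the Hessian at $z$. The function
$$f(x)=\frac{F(z+Dx)-\min F}{L\epsilon}$$
satisfies Lemma C.2 with $\nu=\bar\nu/L$, and part (i) allows $E=C\nu^{1/3}$. Performing $\lceil\frac14\log_2L\rceil$ halvings with this one Hessian costs
$$O\big(\nu^{1/3}L^{1/4}\Lambda(\bar\nu)\big)=O\big(\bar\nu^{1/3}L^{-1/12}\Lambda(\bar\nu)\big)$$
gradients. It replaces $L$ by at most $\min\{L^{3/4},L/2\}$. After $O(\Lambda(\bar\nu))$ such rounds we have $L\le1$, and the factors $L^{-1/12}$ have a bounded sum. ∎

## D FURTHER DETAILS ON SECTION 5

We construct losses with nonlocality at most $C\nu$ and remove the constant at the end. Fix a smooth cutoff $\chi$ that equals 1 on $[0,1]$ and 0 on $[2,\infty)$.

### D.1 A Block That Changes Curvature

**Lemma D.1.** *Let $\nu\ge1$, $0<\tau\le1/12$ and $0<h\le\nu\tau^2$. There is a nondecreasing function $k:\mathbb R\to[0,2h/\tau]$ of each of the following types.*

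- *Type I: $k(y)=h/(1-y)$ for $y\le1-\tau$.*
- *Type II, provided that $h\le\nu^{2/3}$: $k(y)=0$ for $y\le1/3$, and $k(y)=h/(1-y)$ on $[3/4,1-\tau]$.*

*For either type, and for $w$ in any Euclidean space, there is a function*
$$\Phi(y,w)=k(y)\psi(w)+C_1\nu\|w\|^3+C_1\nu(y-1+2\tau)_+^3$$
*with a $C\nu$-Lipschitz Hessian and $\nabla^2\Phi\succeq-CI$. Here $C_1$ is absolute, $\psi$ is radial, $0\le\psi(w)\le\|w\|^2$, and $\psi(w)=\|w\|^2$ for $\|w\|\le\tau$. Moreover, $\nabla_w\Phi=m\,w$ for a scalar $m=m(y,w)$ satisfying*
$$2k(y)\le m\le2k(y)+3C_1\nu\|w\|. \tag{6}$$

*Proof.* Fix a smooth nonincreasing function $\kappa$ with $\kappa(s)=2$ for $s\le0$ and $\kappa(s)=1/s$ for $s\ge1$. For Type I, let $k(y)=(h/\tau)\kappa((1-y)/\tau)$.

For Type II, replace this by $h\varrho(y)$ on $y\le3/4$. Here $\varrho$ is a fixed $C^3$ function that vanishes up to $1/3$, equals $(y-1/3)^4$ just after $1/3$, equals $1/(1-y)$ on $[3/4,1)$, and has $\varrho''>0$ in between. Such a convex interpolation exists because the tangent to $1/(1-y)$ at $3/4$ is negative at $1/3$. On $y\le3/4$ we have $(\varrho')^2\le C\varrho''$.

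Fix a smooth $\varsigma$ with $\varsigma(r)=r$ on $[0,1]$, with $0\le\varsigma'\le1$, and constant on $[2,\infty)$. Put $\psi(w)=\tau^2\varsigma(\|w\|/\tau)^2$. Then $\|\nabla\psi\|^2\le4\psi$, and for $0\le i\le3$,
$$|k^{(i)}|\le Ch\tau^{-1-i},\qquad\|D^i\psi\|\le C\tau^{2-i}.$$
Thus $\|D^3(k\psi)\|\le Ch/\tau^2\le C\nu$. The two cubic terms also have $C\nu$-Lipschitz Hessians.

If $\|w\|\le\tau$, then $\psi=\|w\|^2$. If $\|w\|\ge\tau$, then $k\le2\nu\|w\|$. For large $C_1$, both cases give (6) and
$$\nabla_w^2\Phi\succeq2(k+\nu\|w\|)I .$$
Consider the Hessian form of $\Phi$ in a direction $(\dot y,\dot w)$ at a point with $w\ne0$. Minimizing over $\dot w$ shows that it is at least $\dot y^2$ times
$$\psi\cdot\Big(k''-\frac{2(k')^2}{k+\nu\|w\|}\Big)+6C_1\nu(y-1+2\tau)_+ . \tag{7}$$
There are three cases.

- Where $k=h/(1-y)$, we have $kk''=2(k')^2$, so (7) is nonnegative.
- Where $y\ge1-\tau$, we have $k\ge h/\tau$. The first term is then at least $-Ch/\tau\ge-C\nu\tau$, with $C$ independent of $C_1$. The second term dominates for large $C_1$.
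- For Type II and $y\le3/4$, we have $k''\ge0$, $(k')^2\le Chk''$ and $|k'|\le Ch$. The first term is nonnegative if $\nu\|w\|\ge2Ch$. Otherwise it is at least $-2(k')^2\|w\|/\nu\ge-Ch^3/\nu^2\ge-C$.

Hence $\nabla^2\Phi\succeq-CI$, and continuity extends this to $w=0$. ∎

### D.2 A Hard Linear System

Let $W$ be an $n\times n$ GOE matrix with off-diagonal variance $1/n$, and fix a unit vector $b$. Define
$$v_0=b,\qquad v_1=Wb,\qquad v_{i+1}=Wv_i-v_{i-1},\qquad\mathcal R_\gamma=\big((\gamma+\gamma^{-1})I-W\big)^{-1}.$$

We use two standard facts (Anderson et al., 2010). As $n\to\infty$, $\|W\|\to2$ in probability, with bounded moments. Also, the spectral measure of $W$ at $b$ converges weakly in probability to the semicircle law on $[-2,2]$.

We have $v_i=U_i(W/2)b$, where the Chebyshev polynomials $U_i(x/2)$ are orthonormal for the semicircle law. Their generating function gives
$$(\gamma+\gamma^{-1}-x)^{-1}=\sum_{i\ge0}\gamma^{i+1}U_i(x/2)\qquad(0<\gamma<1,\ |x|\le2).$$

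Fix $T\ge0$, $L\ge2$, $\gamma_0=1-1/L$ and $\gamma_-\in(0,\gamma_0]$. Put $Q=(\gamma_0+\gamma_0^{-1})I-W$ and $\mathcal I=\{T+1,\dots,2T+1\}$. By the facts above, the following event $\mathcal G$ has probability tending to one:

- $\|W\|\le3$ and $0\prec Q\preceq5I$;
- $1-2/L\le b^\top Q^{-1}b\le1$ and $\|Q^{-1}b\|^2\le L$;
- $\sum_{i\in\mathcal I}v_iv_i^\top\preceq2I$, and $\langle v_i,\mathcal R_\gamma b\rangle\ge\frac12\gamma^{i+1}$ for all $i\in\mathcal I$ and $\gamma\in[\gamma_-,\gamma_0]$.

Uniformity in $\gamma$ follows from equicontinuity on this compact interval.

**Lemma D.2.** *Fix $\beta_-,R_0>0$. Suppose that on $\mathcal G$ a vector $z^\star=z^\star(W)$ satisfies $\|z^\star\|\le R_0$ and*
$$z^\star=\beta\,\mathcal R_\gamma b\quad\text{for some }\beta\ge\beta_-,\ \gamma\in[\gamma_-,\gamma_0]. \tag{8}$$
*Put $\delta^2=\frac1{32}\beta_-^2\sum_{i\in\mathcal I}\gamma_-^{2i+2}$. If $n$ is large enough in terms of the fixed parameters, then every algorithm making $T$ products with $W$ returns $\hat z$ with*
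$$\Pr\big[\|\hat z-z^\star\|<\delta\mid\mathcal G\big]\le1/8 .$$

*Proof.* We first work without conditioning on $\mathcal G$. We may assume that the algorithm is deterministic and that its queries are orthonormal. Let $\mathcal K_t$ be the span of $b$ and the first $t$ queries and answers. Write $\Pi_{\mathcal K}$ for the orthogonal projection onto $\mathcal K$.

We claim that, for every vector $q$ determined by the first $t$ answers,
$$\|\Pi_{\mathcal K_t+\mathbb Rq}\,v_i\|\to0\quad\text{in probability, for each fixed }i>t, \tag{9}$$
uniformly over algorithms.

Given those answers, the compression of $W$ to the orthogonal complement of the queries is a fresh GOE block. In particular, the conditional law of $W$ is invariant under conjugation by rotations that fix $\mathcal K_t$ pointwise. Any unit vector $e\perp\mathcal K_t$ determined by the answers therefore satisfies
$$\mathbb E\langle e,v_i\rangle^2\le\frac{\mathbb E\|v_i\|^2}{n-2t-1}\to0 .$$
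So it suffices to prove (9) for $\mathcal K_t$ alone. For $t=0$, it follows from $\langle b,v_i\rangle\to0$.

For the inductive step, let $q$ be the next query, let $\mathcal K'=\mathcal K_t+\mathbb Rq$, and let $r=(I-\Pi_{\mathcal K'})Wq$. Conditionally, $r$ is a centered Gaussian with covariance $(I-\Pi_{\mathcal K'})/n$, so $\|r\|\to1$. For $i>t+1$, the inductive hypothesis gives
$$\langle r,v_i\rangle=\langle q,v_{i-1}+v_{i+1}\rangle-\langle Wq,\Pi_{\mathcal K'}v_i\rangle\to0 .$$
Since $\mathcal K_{t+1}=\mathcal K'\oplus\mathbb Rr$, this proves (9).

Now suppose that $\mathcal G$ holds and $\|\hat z-z^\star\|<\delta$. Then $\|\hat z\|\le R_0+\delta$. Moreover, some $i\in\mathcal I$ has $\langle v_i,\hat z\rangle\ge\frac14\beta_-\gamma_-^{i+1}$, since otherwise
$$2\|z^\star-\hat z\|^2\ge\sum_{i\in\mathcal I}\langle v_i,z^\star-\hat z\rangle^2\ge2\delta^2 .$$
By (9) with $t=T$ and $q=\hat z$, the probability of this event tends to zero. ∎

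### D.3 Three Hard Families

Write $x=(y,z)\in\mathbb R\times\mathbb R^n$. For each case of Theorem 5.1, we construct functions $g_W$, for $W\in\mathcal G$, and a vector $u$ independent of $W$, with the following properties. The constants $C_0$ and $R_0$ are absolute, and $\lambda=C_0+3$.

- **(H1)** $g_W(0)=0$, $\nabla g_W(0)=0$, and $\nabla^2g_W(0)=H_0\succeq0$ does not depend on $W$.
- **(H2)** $\nabla^2g_W\succeq-C_0I$, and $\nabla^2g_W$ is $C_0\nu$-Lipschitz.
- **(H3)** The value and gradient of $g_W$ at $(y,z)$ can be computed from the single product $Wz$.
- **(H4)** $\|u\|\le R_0$, and the minimizer $x^\star=(y^\star,z^\star)$ of $g_W(x)+\frac\lambda2\|x\|^2-\langle u,x\rangle$ satisfies $y^\star\ge1/2$ and (8).

In each family, (H1)–(H3) follow directly from the formula and Lemma D.1. This fixes $C_0$ before $u$ is chosen, so we verify only (H4). Strong convexity always gives $\|x^\star\|\le\|u\|$.

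We will use the following consequence of $\gamma+\gamma^{-1}-2=(1-\gamma)^2/\gamma$:
$$0\le s\le C/L^2\quad\Longrightarrow\quad(Q+sI)^{-1}=\mathcal R_\gamma\ \text{ with }\ 1-C'/L\le\gamma\le\gamma_0, \tag{10}$$
where $C'$ depends only on $C$.

**Family (a).** Let $\nu$ be at most a small absolute constant. Take $L=2$ and
$$g_W(x)=-\tfrac\nu2\,y\,z^\top Wz\;\chi(\|x\|/2),\qquad u=\lambda(1,b).$$
Here $H_0=0$. Since $\|\nabla g_W\|\le C\nu$, the minimizer is within $C\nu$ of $(1,b)$, where the cutoff equals 1. Stationarity in $z$ gives $(\lambda I-\nu y^\star W)z^\star=\lambda b$. This is (8) with $\beta=\gamma+\gamma^{-1}=\lambda/(\nu y^\star)$. We may take $\beta_-=c/\nu$ and $\gamma_-=c\nu$, so
$$\delta^2\ge(c\nu)^{2T+2}. \tag{11}$$

**Family (b).** Let $\nu$ be large and $\nu^{-1/6}\le\tau\le1/12$. Take a Type II block $\Phi$ with $h=\nu^{2/3}$. Set $L=\sqrt{h/\tau}$ and $\sigma=\sqrt{\tau/L}$, and define
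$$q(x)=z^\top Qz-2\sigma y\,b^\top z+\sigma^2y^2 .$$
This form is positive semidefinite because $b^\top Q^{-1}b\le1$. Write $q(x)=\|Bx\|^2$, where $\|B\|\le3$, and put
$$g_W(x)=\Phi(y,Bx),\qquad u=(\lambda+C_2,0).$$
Again $H_0=0$.

Consider the test point $x^\circ=(y^\circ,z^\circ)=(1-2\tau)(1,\sigma Q^{-1}b)$. It satisfies $q(x^\circ)\le2\tau/L^2$ and $\|z^\circ\|^2\le\tau$. Since $k\le2L^2$ and $\nu/L^3=\tau^{3/2}$,
$$g_W(x^\circ)+\tfrac\lambda2\|z^\circ\|^2\le C\tau .$$
These two terms are nonnegative everywhere. The remaining part of the objective, $\frac\lambda2y^2-(\lambda+C_2)y$, has slope at most $-C_2$ for $y\le1$. A large absolute $C_2$ therefore forces $y^\star\ge1-3\tau$.

By (6), the scalar $m$ at the minimizer is at least $2L^2/3$. Stationarity in $z$ reads $m(Qz^\star-\sigma y^\star b)+\lambda z^\star=0$, so
$$z^\star=\sigma y^\star\big(Q+(\lambda/m)I\big)^{-1}b .$$
By (10), we obtain (8) with $\beta_-=\sigma/2$ and $\gamma_-=1-C/L$. For $T=\lceil L\rceil-1$,
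$$\delta^2\ge c\sigma^2L=c\tau. \tag{12}$$

**Family (c).** Let $\nu$ be large and $L=\nu^{11/24}$. Take two blocks:

- $\Phi_1$ of Type I, with $\tau_1=\nu^{-1/12}$ and $h_1=\frac12\nu^{5/6}$;
- $\Phi_2$ of Type II, with $\tau_2=\nu^{-1/6}$ and $h_2=\nu^{2/3}$.

Put $A=Q/5$, so that $0\prec A\preceq I$, and define
$$g_W(x)=\Phi_1\big(y,A^{1/2}z\big)+\Phi_2\big(1-2\tau_2-y,\,(I-A)^{1/2}z\big),\qquad u=(\lambda+1,\ b/\nu).$$
At $y=0$ the two profiles agree:
$$k_1(0)=k_2(1-2\tau_2)=\tfrac12\nu^{5/6}.$$
The quadratic part of $g_W$ at the origin is therefore $\frac12\nu^{5/6}\|z\|^2$, which does not depend on $W$.

We have $g_W\ge0$ and $g_W(1-2\tau_1,0)=0$. Also, $\frac\lambda2\|z\|^2-b^\top z/\nu\ge-\nu^{-2}$. The slope argument of Family (b) gives $y^\star\ge1-3\tau_1\ge3/4$. At the minimizer, it follows that $k_2=0$ and $L^2/6\le k_1\le L^2$.

Stationarity in $z$ reads
$$\big(m_1A+m_2(I-A)+\lambda I\big)z^\star=b/\nu .$$
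Thus $\|z^\star\|\le1/\nu$, and (6) gives $0\le m_2\le3C_1$ and $cL^2\le m_1-m_2\le CL^2$. Consequently
$$z^\star=\frac5{\nu(m_1-m_2)}\Big(Q+\frac{5(m_2+\lambda)}{m_1-m_2}I\Big)^{-1}b .$$
By (10), we obtain (8) with $\beta_-=c\nu^{-23/12}$ and $\gamma_-=1-C/L$. Hence
$$\delta^2\ge c\,\nu^{-23/6}\exp\big(-C(T+2)/L\big). \tag{13}$$

### D.4 Superposing Exponentially Many Instances

Fix one of the families, and fix $n$ large enough for Lemma D.2. The parameters $a,K,\mu$ below do not depend on $d$.

Define
$$r_W(x)=\big(g_W(x)-\tfrac12x^\top H_0x\big)\big(1-\chi(\|x\|/a)\big).$$
By (H1) and (H2), the $i$-th derivative of the first factor has norm at most $C\nu\|x\|^{3-i}$ for $i\le2$. Hence $r_W$ has a $C\nu$-Lipschitz Hessian, and the cutoff changes the Hessian by at most $C\nu a$. Choose $0<a<1/4$ so small that
$$\nabla^2r_W\succeq-H_0-(C_0+1)I .$$

Let $K=\lceil32R_0^2/a^2\rceil$. Choose $\mu>0$ with $\mu R_0<a$ and $2K\mu(\|H_0\|+C_0+1)\le1$.

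Let $p=\lfloor d/(n+1)\rfloor$. Hoeffding's inequality for random sign vectors gives $N=\lfloor e^{\mu^2p/4}\rfloor$ unit vectors $e_j\in\mathbb R^p$ with $|\langle e_i,e_j\rangle|\le\mu$ for $i\ne j$. By Gershgorin's theorem, every set $\mathcal J$ of at most $2K$ indices satisfies
$$\sum_{j\in\mathcal J}e_je_j^\top\preceq(1+2K\mu)I\preceq2I. \tag{14}$$

We regard parameters as matrices $X\in\mathbb R^{(n+1)\times p}$ with the Frobenius norm. The loss ignores any leftover coordinates. Draw $W_1,\dots,W_N$ independently from the GOE conditioned on $\mathcal G$, and let
$$\Sigma(X)=\sum_{j=1}^Nr_{W_j}(Xe_j),\qquad\text{so that}\qquad\nabla^2\Sigma(X)=\sum_j\nabla^2r_{W_j}(Xe_j)\otimes e_je_j^\top .$$

Call $j$ *active* at $X$ if $\|Xe_j\|>a$. Only active indices contribute to these sums. If $\|X\|\le4R_0$, then (14) shows that fewer than $K$ indices are active. Applying (14) to the indices active at either of two points shows that $\nabla^2\Sigma$ is $C\nu$-Lipschitz on this ball. It also shows that, on this ball,
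$$H_0\otimes I+\nabla^2\Sigma\succeq-(C_0+2)I. \tag{15}$$

Now define
$$\ell(X)=\tfrac12\langle X,H_0X\rangle+\tfrac{\lambda-1}2\|X\|^2+\chi\Big(\frac{\|X\|}{2R_0}\Big)\Sigma(X)+C_3\nu\,(\|X\|-R_0)_+^3 .$$
Since $\Sigma$ vanishes near the origin, the third term has a $C\nu$-Lipschitz Hessian of norm at most $C\nu R_0$. For $\|X\|\le2R_0$, inequality (15) gives $\nabla^2\ell\succeq0$. For $\|X\|\ge2R_0$, the last term has Hessian at least $\frac32C_3\nu R_0I$, which dominates the third for a large absolute $C_3$. Thus $\ell$ satisfies Assumption 2.1 with $\rho=C\nu$.

Take $\alpha=1$, $R=R_0$ and $\theta_1=0$. Then $\theta_1^\star=0$, and $H_1^\star$ does not depend on the matrices $W_j$.

The $j$-th target is $\theta_2=ue_j^\top$. Let $x_j^\star$ be the minimizer in (H4) for $W_j$. At $X=x_j^\star e_j^\top$, only $j$ is active and $2a<\|x_j^\star\|\le R_0$. The gradient of $\mathcal L_2$ there is
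$$\big(\nabla g_{W_j}(x_j^\star)+\lambda x_j^\star-u\big)e_j^\top=0 .$$
By strong convexity, every $\hat X$ satisfies
$$\mathcal L_2(\hat X)-\min\mathcal L_2\ge\tfrac12\|\hat Xe_j-x_j^\star\|^2. \tag{16}$$

### D.5 Proof of Theorem 5.1

We first show that no $(S,T)$-scheme has accuracy $\varepsilon$ on these losses if
$$2R_0^2\varepsilon<\delta^2\qquad\text{and}\qquad(S+1)(KT+1)\le N/8. \tag{17}$$

Suppose that one does. By averaging, fix its random bits so that it succeeds with probability at least $1/2$ over the matrices and a uniformly random target index. Run its second stage on $S+1$ independent uniform target indices, with the same loss and patch. By Jensen's inequality, all runs succeed with probability at least $2^{-(S+1)}$.

Now fix an $S$-bit string in advance and perform the runs in order with that string. After each run, reveal the matrix of its target. Also reveal the matrices active at its queries of norm at most $4R_0$. Answers to other queries do not depend on any matrix. Each run reveals at most $KT+1$ matrices. Given the past, the unrevealed matrices remain independent with their original law.

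By (17), the next target index has already been revealed with probability at most $1/8$. If it has not, condition on that index $j$ and on all matrices other than $W_j$. By (H3), the run is then an algorithm making at most $T$ products with $W_j$. By (16) and Lemma D.2, it succeeds with probability at most $1/8$.

For a fixed string, all runs therefore succeed with probability at most $4^{-(S+1)}$. A union bound over the strings gives $2^S4^{-(S+1)}<2^{-(S+1)}$, a contradiction.

Since $N$ grows exponentially in $d$, the second condition in (17) holds for all $S\le2^{\eta d}$ and $d\ge d_0$, for suitable $\eta>0$ and $d_0$.

It remains to check the first condition. Given the nonlocality $\nu$ in the theorem, run the construction with $\nu'=\nu/C_4$. Here $C_4$ is an absolute constant, large enough that $\rho R_0\le\nu$ and, in case (a), that $\nu'$ is small enough for Family (a). By the normalization in Section 2, the resulting lower bound applies to every triple $(\alpha,\rho,R)$ with nonlocality $\nu$.

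- In case (a), the condition follows from (11) when the constant $c$ in the theorem is small enough.
- In case (b), take $\tau=C_5\varepsilon$ for a large absolute $C_5$. Then $\tau\ge(\nu')^{-1/6}$, and (12) gives $\delta^2>2R_0^2\varepsilon$. For small $c$, the hypothesis $\nu^{-1/6}\le\varepsilon\le c$ ensures that $\tau\le1/12$ and that $\nu'$ is large. Hence at least $L=\Omega(\nu^{1/3}\varepsilon^{-1/2})$ queries are necessary.
- In case (c), $\varepsilon\le\nu^{-4}$ gives $\nu^{-23/6}\ge\varepsilon^{23/24}$. If $T$ is at most a sufficiently small multiple of $\nu^{11/24}\log(1/\varepsilon)$, then (13) gives $\delta^2\ge c\,\varepsilon^{47/48}$. This exceeds $2R_0^2\varepsilon$ when $\nu_0$ is large.

For given $\nu$ and $\varepsilon$, only finitely many $T$ are admissible. So $\eta$ and $d_0$ can be chosen to depend on $\nu$ and $\varepsilon$ alone. ∎
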